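# Minimax Estimation of Mean Operators from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given sets of unlabeled observations with known label proportions and common class-conditional distributions, how accurately can the mean operator of a bounded product kernel be estimated? We answer this for every mixing matrix, all set sizes and any number $c$ of classes. For each $q\ge2$ we construct an estimator of the population mean operator whose worst-case $L_q$ error is within a factor $\sqrt\pi$ of the minimax error. For Gaussian kernels the same holds for the mean operator of the test sample. The construction reduces the problem to one in which each observation is a single bit, and it solves a convex program that may have exponential size. A linear variant runs in polynomial time and loses at most a factor $O(\sqrt{\log c})$. For some mixing matrices, every estimator that is additive in the observations loses this factor.

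## 1 Introduction

Suppose that a health agency wants to learn which symptoms indicate which of many infections. It holds the symptom records of a number of clinics, but diagnoses are released only as percentages per clinic. Some clinics are large and some are tiny. Neighboring clinics report almost the same percentages, and there may be more infections than clinics. How much do such data reveal, and how should they be combined?

Quadrianto et al. (2008) observed that a conditional exponential model depends on the labels only through one vector, the *mean operator*. They estimate it by inverting the matrix of proportions, and their main theorem bounds the resulting error. That bound does not cover the agency's situation. It requires an invertible matrix, it diverges as the matrix approaches a singular one, and it comes with no lower bound.

In this paper we replace it by a bound that is optimal up to a universal constant for each individual choice of proportions and set sizes. Let $r_q$ be the minimax $L_q$ error of the same problem when every observation is one bit. For kernels bounded by 1 we turn any rule for bits into a kernel estimator, at a cost of $\sqrt{\pi/2}$. Conversely, for Gaussian and similar kernels, no estimator has worst-case error below $r_q/\sqrt2$ (Theorem 5). A semidefinite program determines $r_q$ within a factor $O(\sqrt{\log c})$ (Theorem 7). The gap is real: our estimator can beat all reweightings of the set means by this factor (Theorem 11).

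**Problem Formulation** There are $c$ labels, calibration sets $X_1,\dots,X_n$ of sizes $m_i\geq 1$, and a test set $X_0$ of size $m_0=m$. Row $i$ of the known $(n+1)\times c$ matrix $\Pi$ holds the label probabilities of $X_i$, and row $0$ is written $p$. The pairs $(x_{ij},y_{ij})$ are independent, with $y_{ij}$ drawn from row $i$ and $x_{ij}\sim P_{y_{ij}}$. The distributions $P_1,\dots,P_c$ are arbitrary and unknown. Only the $x_{ij}$ are observed.

The feature map is $\varphi(y)\otimes\psi(x)$. Here $\varphi$ takes values in a Euclidean space $\mathcal G$, and $\psi$ is a measurable map into a separable Hilbert space $\mathcal H$ with kernel $k$. We assume $\|\varphi(y)\|\le1$ and $\|\psi(x)\|\le 1$. We call $(\Pi,(m_i),\varphi)$ the *design*. The goal is to estimate

$$\mu_{xy}=\sum_y p(y)\,\varphi(y)\otimes \mathbf E_{P_y}\psi(x)\qquad\text{or}\qquad \mu_{XY}=\frac1m\sum_{j=1}^m\varphi(y_{0j})\otimes\psi(x_{0j}).$$

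*Table 1. Notation*

| Symbol | Meaning |
|---|---|
| $A$ | $\operatorname{diag}(\sqrt{m_0},\dots,\sqrt{m_n})\,\Pi$ |
| $B$ | matrix with columns $p(y)\varphi(y)$ |
| $L$ | $\log(4c)$ |
| $\Vert Z\Vert_{L_q}$ | $(\mathbf E\Vert Z\Vert^q)^{1/q}$, always with $q\ge2$ |
| $\Vert W\Vert_F,\ \Vert W\Vert_{\rm op}$ | Frobenius and operator norms |

Theorem 4 of Quadrianto et al. (2008) assumes a nonnegative kernel, $n=c$, and that rows $1,\dots,n$ of $\Pi$ form an invertible matrix $\Pi_*$. It states that with probability at least $1-\delta$ their estimator satisfies

$$\|\hat\mu-\mu_{XY}\|\le\Big(2+\sqrt{\log\tfrac{n+1}{\delta}}\Big)\big(m^{-1/2}+S_0\big),\qquad S_0^2=\sum_{i,i'}\frac{\big|[\Pi_*^{-\top}B^\top B\,\Pi_*^{-1}]_{ii'}\big|}{\sqrt{m_im_{i'}}}.\tag{1}$$

We make none of these three assumptions.

## 2 Mean Operators

Our approach is to solve the problem for the simplest possible observations and then average that solution over random binarizations of the data.

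### 2.1 One-Bit Observations

**Definition 1 (One-Bit Problem)** *Take observations $z_{ij}\in\{\pm1\}$ and $\psi(z)=z$. Then $P_y$ is determined by its mean $\theta_y\in[-1,1]$, and the bits are independent with means $\eta_i=(\Pi\theta)_i$. The two targets become $B\theta$ and $T=m^{-1}\sum_j z_{0j}\varphi(y_{0j})$. A rule is a map $f$ from arrays of bits to $\mathcal G$. We set*

$$r_q=\min_f\max_{\theta\in[-1,1]^c}\|f(z)-B\theta\|_{L_q},\qquad \tilde r_q=\min_f\max_{\theta\in[-1,1]^c}\|f(z)-T\|_{L_q}.\tag{2}$$

These numbers depend only on the design and on $q$, and they are nondecreasing in $q$. Both targets lie in the unit ball, so we may restrict $f$ to take values there. Each minimum is thus a finite-dimensional convex program and is attained. By Jensen's inequality, randomized rules do no better.

We will use the following fact for $Z\ge0$ and $a,b\ge0$:

$$\Pr\{Z>a+b\sqrt{2t}\}\le \mathrm e^{-t}\ \text{ for all }t>0\quad\Longrightarrow\quad\|Z\|_{L_q}\le a+b\sqrt q.\tag{3}$$

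It follows by comparison with an exponential variable, since $2^{q/2}\Gamma(1+q/2)\le q^{q/2}$.

The variable $\|\mu_{XY}-\mu_{xy}\|$ has mean at most $m^{-1/2}$, and changing one test pair changes it by at most $2/m$. McDiarmid's inequality and (3) give

$$\Pr\Big\{\|\mu_{XY}-\mu_{xy}\|>\frac{1+\sqrt{2t}}{\sqrt m}\Big\}\le \mathrm e^{-t},\qquad|\tilde r_q-r_q|\le\frac{1+\sqrt q}{\sqrt m}.\tag{4}$$

### 2.2 Estimating the Mean Operator

Fix an orthonormal basis $(e_l)_{l\ge1}$ of $\mathcal H$ and write $\psi_l=\langle\psi,e_l\rangle$. Let $h=(h_0,h_1,\dots)$ be independent standard normal variables, independent of the data. Define

$$s_h(x)=\operatorname{sign}\Big(\sqrt{1-k(x,x)}\,h_0+\sum_{l\ge1}h_l\psi_l(x)\Big)\in\{\pm1\}.$$

We read the series as the upper limit of its partial sums and set $\operatorname{sign}0=1$. This makes $s_h(x)$ jointly measurable.

For fixed $x$, the argument of the sign is standard normal and has covariance $\psi_l(x)$ with $h_l$. Hence $\mathbf E_h[h_ls_h(x)]=\sqrt{2/\pi}\,\psi_l(x)$ for $l\geq1$.

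For a square integrable $\mathcal G$-valued function $v(h)$, put

$$\Lambda[v]=\sqrt{\pi/2}\ \sum_{l\ge1}\mathbf E_h[h_lv(h)]\otimes e_l .$$

The preceding identity and Bessel's inequality for the orthonormal system $(h_l)$ yield

$$\Lambda[a\,s_h(x)]=a\otimes\psi(x)\quad(a\in\mathcal G),\qquad\|\Lambda[v]\|^2\le\frac\pi2\,\mathbf E_h\|v(h)\|^2.\tag{5}$$

This is the computation behind the little Grothendieck inequality (Grothendieck, 1953; Rietz, 1974). We apply it to the output of a nonlinear rule. The *lift* of $f$ is the estimator

$$\hat\mu_f=\Lambda\big[f\big((s_h(x_{ij}))_{i,j}\big)\big].$$

**Algorithm 1**

> **Input** sets $X_0,\dots,X_n$, the design, and $q\ge2$.
> 1. Find a rule $f$ attaining the minimum in (2) for the desired target.
> 2. For Gaussian $h$, replace each $x_{ij}$ by $s_h(x_{ij})$ and evaluate $f$.
> 3. Correlate the result with $h$ and **return** $\hat\mu_f$.

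### 2.3 Special Cases

**Linear rules** Let $\zeta_i=m_i^{-1/2}\sum_jz_{ij}$, and let $f_W(z)=W\zeta$ for a matrix $W$ with columns $w_i$. By (5), the lift is $\sum_{i,j}m_i^{-1/2}w_i\otimes\psi(x_{ij})$. The estimator in (1) is of this form, with $w_0=0$ and $WA=B$.

**Finite computation** Only the component of $h$ in the span of the $N=\sum_im_i$ observed features contributes to the correlation, so the lift can be computed from the kernel matrix. For a rule with values in the unit ball, replacing $\mathbf E_h$ by an average of $M'$ draws adds at most $\pi N/(2M')$ to the mean squared error. The expensive part is Step 1, whose size can be exponential.

## 3 Convergence Bounds

We proceed in three stages. First we transfer moment bounds from bits to kernels and relate moments to tail probabilities. Next we prove the main theorem. Finally we evaluate $r_q$ and draw the consequence for the fitted model.

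### 3.1 Moments and Tails

**Lemma 2 (Transfer)** *For either target, the worst-case $L_q$ error of $\hat\mu_f$ is at most $\sqrt{\pi/2}$ times the worst-case $L_q$ error of $f$ in the one-bit problem.*

**Proof** For fixed $h$, the array $(s_h(x_{ij}),y_{ij})$ is an instance of the one-bit problem with $\theta_y(h)=\mathbf E_{P_y}s_h(x)$. Let $T(h)$ be its empirical target. By (5) and Fubini's theorem,

$$\mu_{xy}=\Lambda[B\theta(h)],\qquad\mu_{XY}=\Lambda[T(h)].$$

So in both cases $\hat\mu_f-\mu=\Lambda[\operatorname{err}]$, where $\operatorname{err}(h)$ is the error of $f$ on this instance. By (5) and Jensen's inequality,

$$\mathbf E\|\hat\mu_f-\mu\|^q\le(\pi/2)^{q/2}\,\mathbf E\big(\mathbf E_h\|\operatorname{err}(h)\|^2\big)^{q/2}\le(\pi/2)^{q/2}\,\mathbf E_h\mathbf E\|\operatorname{err}(h)\|^q .$$

For every $h$, the inner expectation is at most the $q$-th power of the worst-case error of $f$. ■

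The next lemma uses a biased version of Bonami's (1970) hypercontractive inequality. It needs no sample splitting, so sets of size one are allowed.

**Lemma 3 (Doubling)** *For every design, $r_{2q}\le\sqrt5\,r_q$.*

**Proof** Let $\rho=1/\sqrt5$. Obtain $z'$ from $z$ by multiplying the bits by independent signs of mean $\rho$. If $z$ has parameter $\theta$, then $z'$ has parameter $\rho\theta$. We claim that every real function $u$ satisfies

$$\mathbf E\big(\mathbf E[u(z')\mid z]\big)^4\le\big(\mathbf E\,u(z')^2\big)^2.\tag{6}$$

For one bit of mean $\eta$, write $u=a+b(z'-\rho\eta)$, so that $\mathbf E[u\mid z]=a+b\rho(z-\eta)$. The second, third and fourth moments of $z-\eta$ are bounded in absolute value by $1$, $1$ and $4/3$. With $b'=|b|\rho$, the left side of (6) is therefore at most

$$a^4+6a^2b'^2+4|a|b'^3+\tfrac43b'^4\le a^4+8a^2b'^2+\tfrac{10}3b'^4\le(a^2+4b'^2)^2 .$$

Since $4b'^2=(1-\rho^2)b^2\le\operatorname{Var}u(z')$, (6) holds for one bit. It extends to independent bits by the usual induction with Minkowski's inequality.

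Let $f$ attain $r_q$ and set $\bar f(z)=\rho^{-1}\mathbf E[f(z')\mid z]$. Take $u=\|f-\rho B\theta\|^{q/2}$. Jensen's inequality and (6) give

$$\rho^{2q}\,\mathbf E\|\bar f-B\theta\|^{2q}\le\mathbf E(\mathbf E[u\mid z])^4\le r_q^{2q}.\qquad■$$

**Lemma 4 (Tails Control Moments)** *Let $q\ge8$. If a possibly randomized rule $f$ satisfies $\Pr_\theta\{\|f-B\theta\|>\epsilon\}\le \mathrm e^{-q}$ for all $\theta$, then $\epsilon\ge r_q/55$.*

**Proof** Put $s=q/4$ and $R=r_{2s}$. By Lemma 3 we may assume $R>0$. Let $f^*$ attain $R$, and put $\lambda=\mathrm e^2R$. Define $\tilde f=f$ if $\|f-f^*\|\le\epsilon+\lambda$, and $\tilde f=f^*$ otherwise.

Write $Z=\|f^*-B\theta\|$, and let $\mathcal B$ be the event $\|f-B\theta\|>\epsilon$. Outside $\mathcal B$, the rule $f^*$ is used only if $Z>\lambda$. Hence

$$\|\tilde f-B\theta\|\le\epsilon+Z^2/\lambda+(\lambda+Z)1_{\mathcal B}.$$

Taking $L_s$ norms and using Cauchy–Schwarz on the last term,

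$$r_s\le\epsilon+R^2/\lambda+\lambda\mathrm e^{-4}+R\mathrm e^{-2}=\epsilon+3\mathrm e^{-2}R .$$

Lemma 3 gives $r_s\ge R/\sqrt5$ and $R\ge r_q/\sqrt5$. Thus $\epsilon\ge(5^{-1/2}-3\mathrm e^{-2})\,r_q/\sqrt5\ge r_q/55$. ■

### 3.2 Optimal Bounds for Every Design

The kernel enters the lower bounds through one number,

$$\Delta=\sup\big\{\tfrac12\|\psi(x)-\psi(x')\| : k(x,x)=k(x',x')\big\}.$$

Gaussian and Laplace kernels on $\mathbb R^d$ have $\Delta=1/\sqrt2$. The linear kernel on the unit ball has $\Delta=1$.

**Theorem 5 (Main Theorem)** *Fix any design, any kernel with $k(x,x)\le1$, and $q\ge2$. Put $\delta=\mathrm e^{-q}$. Let $(\mu,r)$ denote either $(\mu_{xy},r_q)$ or $(\mu_{XY},\tilde r_q)$.*

1. *For all $P_1,\dots,P_c$, Algorithm 1 satisfies $\|\hat\mu-\mu\|_{L_q}\le\sqrt{\pi/2}\;r$. In particular, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|\le \mathrm e\sqrt{\pi/2}\;r.\tag{7}$$
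2. *Every estimator satisfies $\sup_{P_1,\dots,P_c}\|\hat\mu-\mu\|_{L_q}\ge\Delta\, r$.*
3. *Let $\delta\le \mathrm e^{-8}$. If an estimator satisfies $\|\hat\mu-\mu_{xy}\|\le\epsilon$ with probability at least $1-\delta$ for all $P_1,\dots,P_c$, then $\epsilon\ge\Delta\, r_q/55$.*

**Proof** Part 1 follows from Lemma 2 and Markov's inequality.

For the lower bounds, take $x_{+1},x_{-1}$ with equal feature norms and $v=\frac12(\psi(x_{+1})-\psi(x_{-1}))\ne0$. Then $\langle\psi(x_z),v\rangle=z\|v\|^2$ for $z=\pm1$. Restrict all $P_y$ to these two points, so that the data form an array of bits.

View $\mathcal G\otimes\mathcal H$ as a space of Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal G$. Then

$$\mu_{xy}v=\|v\|^2B\theta,\qquad\mu_{XY}v=\|v\|^2T.$$

Any estimator $\hat\mu$ therefore defines a rule $f=\hat\mu v/\|v\|^2$, whose error is at most $\|\hat\mu-\mu\|/\|v\|$. Definition 1 gives part 2, and Lemma 4 gives part 3, with $\|v\|$ in place of $\Delta$. Now take the supremum over pairs of points. ■

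For Gaussian kernels, parts 1 and 2 differ by the factor $\sqrt\pi<1.78$, whatever the rank or conditioning of $\Pi$. An estimator of $\mu_{XY}$ is also an estimator of $\mu_{xy}$, so by (4) part 3 carries over to $\mu_{XY}$. The price is that $\delta$ is replaced by $2\delta$ and $(1+\sqrt{2q})/\sqrt m$ is added to $\epsilon$.

### 3.3 Explicit Bounds

For a matrix $R$ with $c$ columns, let

$$\beta(R)^2=\max\{\operatorname{tr}RGR^\top: G\succeq0,\ G_{yy}\le1\text{ for all }y\}.$$

For $s>0$, define the semidefinite program

$$\Psi_q(s)^2=\min_W\ \big\{s\,\beta(B-WA)^2+\|W\|_F^2+q\|W\|_{\rm op}^2\big\}.$$

The analysis in this subsection adapts that of Juditsky and Nemirovski (2018) from Gaussian noise and squared loss to bits and higher moments. We begin with a two-point bound and a bound of van Trees type.

**Lemma 6** *(a) If $\|\theta\|_\infty\le1$ and $\|A\theta\|^2\le q$, then $\|B\theta\|\le(1+\mathrm e)r_q$.*

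*Now let $H\succeq0$ have diagonal entries at most $1/L$, and put $\tau^2=\operatorname{tr}BHB^\top$.*

*(b) If $\operatorname{tr}AHA^\top\le2q$, then $\tau\le48\,r_q$.*

*(c) If $AHA^\top\preceq2I$, then $\tau\le24\,r_2$.*

**Proof** (a) The likelihood ratio of $\theta$ to $0$ is $\ell=\prod_{i,j}(1+\eta_iz_{ij})$. It satisfies $\mathbf E_0\ell=1$ and $\mathbf E_0\ell^2\le\exp\|A\theta\|^2\le \mathrm e^q$. Interpolating between these two norms shows that its $q/(q-1)$ norm is at most $\mathrm e$. For $f$ attaining $r_q$, Hölder's inequality gives $\mathbf E_\theta\|f\|\le \mathrm e\,r_q$. Finally, $\|B\theta\|\le\mathbf E_\theta\|f-B\theta\|+\mathbf E_\theta\|f\|$.

(b) Let $v\sim N(0,H)$. Since $\mathbf E\|Bv\|^4\le3\tau^4$, the Paley–Zygmund inequality gives $\Pr\{\|Bv\|^2\ge\tau^2/2\}\ge1/12$. Also

$$\Pr\{\|Av\|^2>72q\}\le\tfrac1{36},\qquad\Pr\{\|v\|_\infty>3\}\le2c\,\mathrm e^{-9L/2}\le\tfrac1{256}.$$

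So some $v$ lies in the first event and in neither of the other two. Applying (a) to $v/9$ gives $\tau\le9\sqrt2(1+\mathrm e)r_q\le48r_q$.

(c) Let $U=H^{1/2}/6$, $C=BU$, $g\sim N(0,I_c)$ and $\theta=Ug$. Define the cutoff

$$\chi(g)=\min\{1,(2-4\|Ug\|_\infty)_+\}.$$

It is $2/3$-Lipschitz and vanishes unless $\|\theta\|_\infty<1/2$. Moreover $\mathbf E\chi\ge1-2c\,\mathrm e^{-36L/32}\ge1/2$.

Let $f$ attain $r_2$. The mean $F(g)=\mathbf E_{Ug}f$ extends to a polynomial in $g$. Put $b(g)=F(g)-Cg$. Where $\|\theta\|_\infty\le1/2$ we have $\|b\|\le r_2$, and the Fisher information of the bits about $g$ is

$$U^\top\Pi^\top\operatorname{diag}\Big(\frac{m_i}{1-\eta_i^2}\Big)\Pi U\preceq\tfrac43U^\top A^\top AU\preceq\tfrac19I .$$

The Jacobian $DF$ is the covariance of $f$ with the score. Cauchy–Schwarz, applied row by row, therefore gives $\|DF\|_F\le r_2/3$ on this region.

Gaussian integration by parts for the vector field $\chi\,C^\top b$ reads

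$$\|C\|_F^2\,\mathbf E\chi=\mathbf E[\chi\operatorname{tr}(C^\top DF)]+\mathbf E\langle C\nabla\chi,b\rangle-\mathbf E[\chi\langle Cg,b\rangle].$$

The right side is at most $(\frac13+\frac23+1)\|C\|_F\,r_2$. Hence $\tau=6\|C\|_F\le24r_2$. ■

**Theorem 7** *For every design and $q\ge2$,*

$$\frac{\Psi_q(1)}{54\sqrt L}\le\frac{\Psi_q(1/L)}{54}\le r_q\le\sqrt3\,\Psi_q(1).$$

*The upper bound is achieved by the linear rule whose matrix $W$ attains $\Psi_q(1)$.*

**Proof** The first inequality holds because $L\ge1$.

For the upper bound, write $f_W-B\theta=(WA-B)\theta+W\xi$ with $\xi=\zeta-A\theta$. Hoeffding's lemma gives $\mathbf E\exp\langle v,\xi\rangle\le\exp(\|v\|^2/2)$ for all $v$. Under this condition, the quadratic form inequality of Hsu et al. (2012) implies

$$\Pr\{\|W\xi\|>\|W\|_F+\sqrt{2t}\|W\|_{\rm op}\}\le \mathrm e^{-t}.$$

By (3), and by taking $G=\theta\theta^\top$ in the definition of $\beta$,

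$$\|f_W-B\theta\|_{L_q}\le\beta(B-WA)+\|W\|_F+\sqrt q\,\|W\|_{\rm op}.\tag{8}$$

Cauchy–Schwarz completes the upper bound.

For the lower bound, note that the objective of $\Psi_q(1/L)^2$ is the maximum of

$$\|(B-WA)G^{1/2}\|_F^2+\operatorname{tr}W(I+S)W^\top$$

over $G,S\succeq0$ with $G_{yy}\le1/L$ and $\operatorname{tr}S\le q$. This expression is convex in $W$ and affine in $(G,S)$, which ranges over a compact convex set. By the minimax theorem there is a fixed pair $(G,S)$ for which its minimum over $W$ equals $\Psi_q(1/L)^2$.

This minimization is a ridge regression. With $Z=(I+S)^{-1/2}AG^{1/2}$, its value is

$$\operatorname{tr}BHB^\top,\qquad H=G^{1/2}(I+Z^\top Z)^{-1}G^{1/2}.$$

We have $H\preceq G$. Since $Z(I+Z^\top Z)^{-1}Z^\top\preceq I$, we also have $AHA^\top\preceq I+S$.

Let $Q$ be the spectral projector of $H^{1/2}A^\top AH^{1/2}$ for eigenvalues above 2, and let $\nu$ be its rank. Put $H_2=H^{1/2}QH^{1/2}$ and $H_1=H-H_2$. Both are positive semidefinite with diagonal at most $1/L$, and $AH_1A^\top\preceq2I$.

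The number $\sigma=\operatorname{tr}AH_2A^\top$ is the sum of the $\nu$ largest eigenvalues of $AHA^\top$. Hence $\sigma\le\nu+q\le\sigma/2+q$, that is, $\sigma\le2q$. Lemma 6(b) and (c) now give

$$\Psi_q(1/L)^2\le(48^2+24^2)r_q^2\le54^2r_q^2.\qquad■$$

**Comparison with (1)** In the setting of (1), take the matrix $W$ with $w_0=0$ and $WA=B$. Then $\|W\|_F^2$ is the diagonal part of the sum $S_0^2$. By (4) and (8),

$$\tilde r_q\le(1+\sqrt q)\,(m^{-1/2}+S_0).$$

So for $\delta\le \mathrm e^{-2}$ our bound (7) never exceeds $3.5$ times (1), and the factor involving $\log(n+1)$ disappears. It can be smaller by an arbitrary factor, since $\tilde r_q\le1$ while $S_0$ is unbounded.

When all classes are well determined, the rate has a closed form.

**Corollary 8** *Suppose that $\Pi$ has full column rank, and that $\Sigma=(A^\top A)^{-1}$ satisfies $\Sigma_{yy}\le1/\max(L,q)$ for all $y$. Then $\Gamma_q/28\le r_q\le\Gamma_q$, where*

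$$\Gamma_q=\sqrt{\operatorname{tr}B\Sigma B^\top}+\sqrt{q\,\|B\Sigma B^\top\|_{\rm op}} .$$

**Proof** For the upper bound use $W=B\Sigma A^\top$ in (8). For the lower bound apply Lemma 6(c) to $H=\Sigma$, and Lemma 6(a) to $\theta=\sqrt q\,\Sigma^{1/2}v$, where $v$ is a top right singular vector of $B\Sigma^{1/2}$. ■

### 3.4 Stability Bounds

The fitted model minimizes $\Phi(\vartheta)-\langle\mu,\vartheta\rangle+\lambda\|\vartheta\|^2$, where $\Phi$ is the average log-partition function on the test set. For convex $\Phi$, replacing $\mu$ by $\hat\mu$ moves the minimizer by at most $\lambda^{-1}\|\hat\mu-\mu\|$ (Quadrianto et al., 2008, Lemma 6). Thus, for every design and $q=\log(1/\delta)\ge2$, Algorithm 1 recovers the fully supervised parameter to within $3.5\,\tilde r_q/\lambda$ with probability at least $1-\delta$.

## 4 Extensions

**Arbitrary bounded kernels** For the population target, the quantity $\Delta$ can be eliminated.

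**Corollary 9** *Let $\psi$ be any measurable feature map into $\mathcal H$ whose range has diameter $D\in(0,\infty)$. For every design and $q\ge2$,*

$$\frac D2\,r_q\le\inf_{\hat\mu}\sup_{P_1,\dots,P_c}\|\hat\mu-\mu_{xy}\|_{L_q}\le\sqrt\pi\,\frac D2\,r_q .$$

**Proof** Translating $\psi$ by a vector $\psi_0$ changes $\mu_{xy}$ by the known quantity $\sum_yp(y)\varphi(y)\otimes\psi_0$.

By Jung's theorem in Hilbert space (Routledge, 1952), the range of $\psi$ lies in a closed ball of radius $D/\sqrt2$. Move the center of this ball to the origin, rescale, and apply Lemma 2. This gives the upper bound.

For the lower bound, move the midpoint of any two features to the origin. They then have equal norms, and the proof of Theorem 5(2) applies. ■

The same recentering applies to the linear rule of Theorem 7. Its lift is therefore within $O(\sqrt L)$ of minimax for every bounded kernel.

**Other sampling schemes** Lemma 2 and the two-point restriction never use the law of the labels. They only use that, given the labels, the $x_{ij}$ are independent with laws $P_{y_{ij}}$. So parts 1 and 2 of Theorem 5 hold for any family of joint label distributions, with $p$ fixed, once the maxima in (2) also range over that family. This covers exactly known label counts, calibration proportions known only up to intervals, and dependent labels. We do not claim the other results for these schemes.

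## 5 Related Work and Alternatives

**Mean maps** Quadrianto et al. (2009) extend the original analysis to overdetermined systems and perturbed proportions. Patrini et al. (2014) regularize the class means with a graph Laplacian and relax the assumption of common class-conditional distributions. Both give upper bounds. Tolstikhin et al. (2017) prove minimax lower bounds for the kernel mean of a single, directly sampled distribution.

**Weighted unmixing** Least squares weights are classical for mixtures with varying concentrations (Maiboroda & Sugakova, 2012), and the estimator in Corollary 8 is of this kind. The closest recent result is due to Oliveira and Saporito (2026). They prove matching bounds for one class-conditional probability, assuming full column rank and a large enough effective sample size. Theorem 5 concerns the whole operator and needs neither assumption.

**Corrected losses** Scott and Zhang (2020) and Zhang et al. (2022) rewrite the classification risk in terms of the sets and prove generalization bounds. Busa-Fekete et al. (2025) obtain nearly optimal sample complexity for bags drawn at random from one population. Neither line of work gives the optimal error of the mean operator for a prescribed design.

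**Linear inverse problems** Under Gaussian noise, affine estimators of a scalar linear functional on a convex set are optimal up to a constant (Donoho, 1994). For vector targets on symmetric polytopes they are optimal up to logarithmic factors (Javanmard & Zhang, 2012; Juditsky & Nemirovski, 2018). Theorem 5 avoids the logarithm by lifting a nonlinear rule.

**Sign rounding** Identity (5) and the constant $\pi/2$ are classical and underlie semidefinite rounding (Alon & Naor, 2006). To our knowledge, their use to compare minimax risks of mean operator estimation is new.

## 6 Examples

We report no experiments. Instead we give three constructions, which show that the constant in Lemma 2, the nonlinearity of Algorithm 1 and the implicit definition of $r_q$ are all needed.

**The constant is sharp** This is the standard extremal example for Grothendieck's constant $\pi/2$. Let the vectors $\varphi(y)$ form a finite symmetric subset of the unit sphere in $\mathbb R^d$, with symmetric weights $p$. Let all rows of $\Pi$ equal $p$, and take $\psi(x)=x$ on the unit ball.

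Concentrating each $P_y$ at $\varphi(y)$, or each at $-\varphi(y)$, gives the same law of the data. The two targets are opposite $d\times d$ matrices of trace $\pm1$, so the minimax error is at least $d^{-1/2}$. On the other hand, the zero rule gives

$$r_q\le\max_{\|v\|=1}\sum_yp(y)|\langle\varphi(y),v\rangle|.$$

As $p$ approaches the uniform measure, the right side tends to $(1+o_d(1))\sqrt{2/(\pi d)}$. So $\sqrt{\pi/2}$ cannot be lowered.

**Encoding linear constraints** Let $\mathcal U\subset\mathbb R^d$ be finite, with $\|u\|_1\le d$ for all $u\in\mathcal U$. Introduce classes $j^+$ and $j^-$ for $j\le d$, and one class for each $u\in\mathcal U$. Let $p$ be uniform on the classes $j^+$. Form the following *large sets*, each of size $M=\lceil64d^2(\sqrt{2\log 2c}+\sqrt q)^2\rceil$:

- For each $j$, mix $j^+$ and $j^-$ equally.
- For each $u$, give weight $1$ to class $u$. For each $j$, give weight $|u_j|$ to $j^-$ if $u_j>0$, and to $j^+$ otherwise. Divide all weights by $1+\|u\|_1$.

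For $t\in\mathbb R^d$, let $Jt\in\mathbb R^c$ have entries $t_j$ at $j^+$, $-t_j$ at $j^-$, and $\langle u,t\rangle$ at $u$. The rows of $\Pi$ for the large sets annihilate $Jt$.

**Lemma 10** *There is an estimate $\hat\theta$ for which $t=(\hat\theta_{j^+}-\theta_{j^+})_{j\le d}$ satisfies $\big\|\max_{u\in\mathcal U}|\langle u,t\rangle|\big\|_{L_q}\le3$ for all $\theta$.*

**Proof** Let $\bar z_i$ be the average bit in set $i$. Choose $\hat\theta\in[-1,1]^c$ to minimize the largest value of $|\bar z_i-(\Pi\hat\theta)_i|$ over the large sets. Let $\epsilon$ be the value of this objective at $\theta$. Hoeffding's inequality, a union bound and (3) give $\|\epsilon\|_{L_q}\le1/(8d)$.

The vector $v=\hat\theta-\theta$ satisfies $\|v\|_\infty\le2$ and $|(\Pi v)_i|\le2\epsilon$ on the large sets. The sets of the first kind give $|v_{j^+}+v_{j^-}|\le4\epsilon$. Those of the second kind then give

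$$|\langle u,t\rangle|\le|v_u|+2\epsilon(1+d)+4\epsilon d\le2+8d\epsilon.\qquad■$$

**Additive estimators** Call an estimator *additive* if it equals $\sum_{i,j}g_{ij}(x_{ij})$ for arbitrary fixed functions $g_{ij}$. This includes the estimator in (1) and all its weighted or ridge versions with data-independent weights. The construction below uses a net of the sphere, in the spirit of the gap example of Nemirovski et al. (1999).

**Theorem 11** *For all $d\ge2$, $q\ge2$ and $m\geq 1$ there is a design with $n=c\le2d+5^d$, invertible $\Pi_*$ and orthonormal label features, such that $r_q\le4/d$. On this design, for any kernel bounded by 1, every additive estimator has*

$$\sup_{P_1,\dots,P_c}\|\hat\mu-\mu_{xy}\|_{L_2}\ge\frac{\Delta}{4\sqrt d}.$$

**Proof** Let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^d$ points. To the large sets add, for each $j$, a pure set of class $j^+$ of size one. Suitably ordered, $\Pi_*$ is triangular with nonzero diagonal.

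The net satisfies $\|t\|\le\frac87\max_u|\langle u,t\rangle|$. The rule $B\hat\theta$ of Lemma 10 has error $\|t\|/d$. Hence $r_q\le4/d$.

Now restrict an additive estimator to two points, as in the proof of Theorem 5. This gives an affine rule $a+\sum_{i,j}a_{ij}z_{ij}$. Let $R$ be its worst-case $L_2$ error, and put $w_i=m_i^{-1/2}\sum_ja_{ij}$. The rule has mean $a+WA\theta$. Its variance at $\theta=0$ and its bias at $\pm\theta$ show that

$$R\ge\|W\|_F,\qquad R\ge\|(B-WA)\theta\|\quad\text{for all }\theta\in[-1,1]^c.$$

Let $V$ be the restriction of $J$ to the subspace $\sum_jt_j=0$. Its rows have norm at most 1. Applying (5) with these rows as features gives $\|(B-WA)V\|_F\le\sqrt{\pi/2}\,R$.

The test set and the large sets annihilate $V$, and the pure sets return $t$. So $AV$ is an isometry, and

$$\frac{\sqrt{d-1}}d=\|BV\|_F\le\|(B-WA)V\|_F+\|W\|_F\le(1+\sqrt{\pi/2})R .$$

Thus $R\ge1/(4\sqrt d)$. Taking the supremum over pairs of points yields the claim. ■

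For Gaussian kernels, Algorithm 1 therefore beats every additive estimator by a factor of order $\sqrt d$, which is at least of order $\sqrt{\log c}$. By Theorem 7, no larger order is possible. By (4), the same separation holds for $\mu_{XY}$ when $m\ge qd^2$ and $d$ is large.

**No efficient formula** Related hardness results for norms on polytopes are due to Brieden (2002). The quadratic form used below is the collision value of Dinur and Steurer (2014).

**Proposition 12** *Given a design, it is NP-hard to approximate $r_2$ within any constant factor.*

**Proof** A Label Cover instance consists of a biregular bipartite graph on $\mathcal V\cup\mathcal V'$, with degrees $D$ and $D'$, and a map $\sigma_{vv'}:[a]\to[a']$ for each edge. A labeling satisfies an edge if the map sends the label of $v$ to that of $v'$. For every $\gamma>0$ there are constants $a,a'$ for which it is NP-hard to distinguish fully satisfiable instances from those where at most a fraction $\gamma$ of the edges can be satisfied (Arora et al., 1998; Raz, 1998).

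Index the $d=a|\mathcal V|$ coordinates by pairs $(v,\alpha)$. Let $\mathcal U$ consist of all vectors that are a sign pattern on one block $\{v\}\times[a]$ and zero elsewhere. Then $\max_u|\langle u,t\rangle|=\max_v\|t_v\|_1$. Use the large sets with $q=2$, and take $m=1$. Set

$$\varphi((v,\alpha)^+)=D^{-1}\sum_{v'\sim v}e_{v',\sigma_{vv'}(\alpha)},$$

where the $e_{v',\alpha'}$ are orthonormal, and set $\varphi=0$ on all other classes. The design has polynomial size. Put $\kappa=D'\sqrt{|\mathcal V'|}/(dD)$.

If a labeling $(\alpha_v)$ satisfies all edges, take $t_v=e_{\alpha_v}$ and $\theta=Jt$. Then $\|\theta\|_\infty\le1$, $\|A\theta\|\le1$ and $\|B\theta\|=\kappa$. Lemma 6(a) gives $r_2\ge\kappa/(1+\mathrm e)$.

In the other case, the convex function $\|BJt\|^2$ attains its maximum over $\max_v\|t_v\|_1\le1$ at a point with $t_v=\pm e_{\alpha_v}$. Let $N_{v'\alpha'}$ count the neighbors $v$ of $v'$ with $\sigma_{vv'}(\alpha_v)=\alpha'$. At that point,

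$$(dD)^2\|BJt\|^2\le\sum_{v',\alpha'}N_{v'\alpha'}^2\le D'\sum_{v'}\max_{\alpha'}N_{v'\alpha'}\le\gamma D'^2|\mathcal V'| .$$

The rule $B\hat\theta$ of Lemma 10 has error $\|BJt\|$ for the vector $t$ of that lemma. Hence $r_2\le3\kappa\sqrt\gamma$. Since $\gamma$ is arbitrary, the claim follows. ■

## 7 Conclusion

For bounded product kernels, estimating the population mean operator from label proportions is as hard as its one-bit version, up to a factor $\sqrt\pi$ and the scale of the kernel. This holds for every mixing matrix and all set sizes, and it gives an optimal replacement for the bound of Quadrianto et al. (2008). Reweighting the set means is optimal up to constants when the classes are few or well determined. In general it loses up to a factor of order $\sqrt{\log c}$. Unless P = NP, no bound computable in polynomial time is tight up to a constant for all designs. We leave open which further classes of designs admit an optimal estimator that runs in polynomial time.
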